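\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb, fullpage, hyperref}
\usepackage[authoryear, round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Lower Bounds on the Fluctuations of Boundary Local Time for Obliquely Reflecting Brownian Motion in Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks how small the fluctuations of the boundary local time of a reflecting Brownian motion can be made by choosing the domain and the directions of reflection. The Brownian motion is standard and driftless, the domain is smooth and compact, and the reflection field is smooth with unit normal component. On convex domains, normal reflection never brings the variance constant of the central limit theorem below its one-dimensional value $1/3$. We show that oblique reflection does so on suitable convex domains in every dimension $d\ge2$. The infimum over all convex domains and all reflection fields is nevertheless positive, and it is asymptotic to $\pi/(6d)$ as $d\to\infty$. Without convexity, the infimum is zero in the plane. We also compute the pointwise supremum of the large deviations rate functions over all convex domains, of all dimensions, and all reflection fields with a given long-run mean.
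\end{abstract}

\section{Introduction}

When a reflecting diffusion models a queue or a storage system, its boundary process records quantities such as lost work and idle capacity. One would like these quantities to be predictable, so it is natural to ask how much of their variability is unavoidable. Let $S\subset\R^d$ be a smooth compact domain with inward unit normal $n$, and let $\gamma$ be a smooth vector field on $\partial S$ with $\langle\gamma,n\rangle=1$. We study the $S$-valued process
\begin{equation}\label{sde}
X(t)=x+B(t)+\int_0^t\gamma(X(s))\,dL(s),
\end{equation}
where $B$ is a standard Brownian motion. The boundary local time $L$ is continuous and nondecreasing, starts at $0$, and grows only when $X\in\partial S$. We call $(S,\gamma)$ a \emph{model}, and a \emph{convex model} if $S$ is convex.

\citet{GW} identify the partial differential equations that determine the constants in the central limit theorem (CLT)
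\begin{equation}\label{clt}
t^{-1/2}(L(t)-\alpha t)\Rightarrow\eta N(0,1),
\end{equation}
as well as the function $\psi(\theta)=\lim_{t\to\infty}t^{-1}\log E_xe^{\theta L(t)}$ and the rate function $I(y)=\sup_\theta[\theta y-\psi(\theta)]$. Their theory allows oblique reflection. The approximation $L(t)\approx\alpha t$ improves as $\eta$ decreases and as $I$ increases, which leads to two questions.

\vspace{0.4cm}
\noindent
\textit{The Variance Constant}: How small can $\eta^2$ be? This constant is unchanged by dilations of the model, and it equals $1/3$ on every interval. Let $V_d$ be its infimum over all convex models in $\R^d$. We prove that
\begin{equation}\label{main}
0<V_d<\frac13\quad(d\ge2),\qquad
V_d=\frac{\pi}{6d}\left(1+O\Big(\sqrt{\tfrac{\log d}{d}}\Big)\right)\quad(d\to\infty).
\end{equation}
The lower bound extends to all functionals $\int_0^tr(X)\,dL$ with $r$ smooth and nonnegative. Over simply connected planar domains that need not be convex, the infimum of $\eta^2$ is zero.

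\vspace{0.4cm}
\noindent
\textit{The Rate Function}: How large can $I$ be when $\alpha$ is given? We prove that the supremum of $I(y)$ over all convex models with mean $\alpha$, in all dimensions, is
\begin{equation}\label{Istar}
I_*(y)=\begin{cases}\infty,&y<\alpha,\\ 2\alpha(y-\alpha),&\alpha\le y\le2\alpha,\\ y^2/2,&y\ge2\alpha.\end{cases}
\end{equation}
A single sequence of models on ellipsoids approaches this supremum at every $y$.

\vspace{0.4cm}
On an interval, the variance constants were computed by \citet{Williams}; see also Example 4.1 of \citet{GW}. The corresponding large deviations appear in \citet{Zhang} and \citet{Forde}. For normal reflection in higher dimensions, \citet{Grebenkov} studies the law of $L(t)$. In that case $\eta^2$ is, up to sign, the second-order coefficient of the first Robin eigenvalue, whose dependence on the domain is examined by \citet{Kaneko}. An inequality of \citet{Polya} then gives $\eta^2\ge1/3$ on convex domains, as we recall in Section 2. That argument requires a uniform stationary distribution, and \eqref{main} shows that its conclusion fails for general $\gamma$. Oblique reflection has been used, together with a non-reversible drift, to improve the large deviations of empirical measures; see \citet{WTWZ}. We know of no earlier lower bound on $\eta^2$ that is uniform over convex domains and reflection fields.

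The main idea is to discard the boundary condition in the generalized Poisson equation of \citet{GW}. This leaves a variational problem for positive harmonic functions, with value $m_d\le V_d$. We then show that the boundary condition can be restored at the price of one extra dimension, so that $V_{d+1}\le m_d$. Choosing the stationary density first and the reflection field afterwards is an idea that we take from the planar theory of \citet{BCMR}. The fields that we construct have large tangential components, and we do not treat the problem in which $|\gamma|$ is constrained. Nor do we determine $V_d$ for any fixed $d\ge2$.

Section 2 introduces $m_d$, Section 3 bounds it from below, and Section 4 gives the matching construction. Section 5 concerns large deviations, and Section 6 treats the plane.

\section{Variance Constants and Stationary Densities}

We work under the following assumption, in which ``smooth'' means $C^\infty$.

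\vspace{0.4cm}
\noindent
A1: $S$ is the closure of a bounded connected open subset of $\R^d$, $d\ge2$, with smooth connected boundary. The field $\gamma$ is smooth and $\langle\gamma,n\rangle=1$.

\vspace{0.4cm}
Under A1, equation \eqref{sde} defines a positive Harris recurrent diffusion; see \citet{Lions} for its construction. Write $\partial_\gamma f=\langle\gamma,\nabla f\rangle$, and let $\nabla_\partial$ and $\dv_\partial$ be the gradient and divergence on $\partial S$. Unless another measure is shown, integrals over $S$ and $\partial S$ are with respect to volume and surface area.

We use three standard facts. They follow from the Schauder and Fredholm theory of oblique derivative problems \citep[Section 6.7]{GT}, Hopf's lemma, and the Krein--Rutman theorem. For the identification of the stationary distribution, see \citet{KR}.

\begin{enumerate}
\item[(i)] The stationary density $p$ is smooth and strictly positive on $S$. It is the only smooth probability density for which
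\begin{equation}\label{bar}
\int_Sp\,\Delta f+\int_{\partial S}p\,\partial_\gamma f=0,\qquad f\in C^2(S).
\end{equation}
\item[(ii)] For smooth $f$ and $g$, the problem $\Delta u=f$, $\partial_\gamma u=g$ has a smooth solution if and only if $\int_Sfp+\int_{\partial S}gp=0$. The solution is unique up to a constant.
\item[(iii)] For each $\theta\in\R$, there are a smooth $h_\theta>0$ on $S$ and a number $\psi(\theta)$ with $\frac12\Delta h_\theta=\psi(\theta)h_\theta$ and $\partial_\gamma h_\theta+\theta h_\theta=0$.
\end{enumerate}
Applying \eqref{bar} to $f^2$ gives
\begin{equation}\label{energy}
\int_S|\nabla f|^2p=-\int_Spf\Delta f-\int_{\partial S}pf\,\partial_\gamma f.
\end{equation}
By Green's formula, \eqref{bar} is equivalent to
\begin{equation}\label{adjoint}
\Delta p=0\text{ in }S,\qquad\partial_np=\dv_\partial\big(p(\gamma-n)\big)\text{ on }\partial S.
\end{equation}
It follows that \emph{every} smooth, strictly positive, harmonic probability density $p$ on $S$ is stationary for some $\gamma$. Indeed, $\int_{\partial S}\partial_np=0$ and $\partial S$ is connected, so we can solve $\dv_\partial\nabla_\partial\varphi=\partial_np$ and set $\gamma=n+p^{-1}\nabla_\partial\varphi$.

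Now let $r\ge0$ be smooth on $\partial S$, and put $A(t)=\int_0^tr(X(s))\,dL(s)$. By (ii), the equation
\begin{equation}\label{poisson}
\tfrac12\Delta u=\alpha(r)\text{ in }S,\qquad\partial_\gamma u=-r\text{ on }\partial S
\end{equation}
is solvable exactly when $\alpha(r)=\frac12\int_{\partial S}rp$. Up to the sign of $u$ and the normalization of $\gamma$, this is the generalized Poisson equation of \citet{GW}. Their Theorem 2.1 gives $t^{-1/2}(A(t)-\alpha(r)t)\Rightarrow\eta(r)N(0,1)$, where
\[\eta(r)^2=\int_S|\nabla u|^2p.\]
The constants in \eqref{clt} are $\alpha=\alpha(1)$ and $\eta=\eta(1)$. We write $\bar r=\alpha(r)/\alpha$ for the long-run average of $r$ per unit of local time.

Consider first $\gamma=n$ and $r=1$, so that $p=1/|S|$ and $2\alpha=|\partial S|/|S|$. Let $w$ be the torsion function, defined by $\Delta w=-1$ in $S$ and $w=0$ on $\partial S$. Then $2\alpha\int_Sw=-\int_S\langle\nabla u,\nabla w\rangle$ and $\int_S|\nabla w|^2=\int_Sw$. For convex $S$, it follows that
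\[\eta^2\ge\frac{|\partial S|^2}{|S|^3}\int_Sw\ge\frac13.\]
The first step is the Cauchy--Schwarz inequality. The second is the inequality of \citet{Polya}; see \citet{DPG} for general $d$.

For general $\gamma$, all that we know about $p$ is that it is positive and harmonic. We therefore set
\[Q(S,p,v)=\frac{\left(\int_{\partial S}p\right)^2\int_S|\nabla v|^2p}{\left(\int_Sp\right)^3},\qquad m_d=\inf Q(S,p,v).\]
The infimum is over smooth convex bodies $S\subset\R^d$, strictly positive harmonic $p\in C^\infty(S)$, and $v\in C^\infty(S)$ with $\Delta v=1$. If $\alpha(r)>0$, the function $v=u/(2\alpha(r))$ is admissible. Hence every convex model satisfies
\begin{equation}\label{relax}
\eta(r)^2\ge m_d\,\bar r^{\,2}.
\end{equation}

\section{A Lower Bound for the Variance Constant}

Let $S$ be a smooth convex body and let $\Delta v=1$. Write $K_\xi$ for the Poisson kernel of $S$ with pole $\xi\in\partial S$, so that a smooth harmonic function $p$ satisfies $p(x)=\int_{\partial S}K_\xi(x)p(\xi)\,d\xi$. We will find $c>0$, independent of $S$, $v$ and $\xi$, such that
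\begin{equation}\label{kernel}
\int_S|\nabla v|^2K_\xi\ge c\left(\int_SK_\xi\right)^3.
\end{equation}
Integrating \eqref{kernel} against the probability measure $p(\xi)\,d\xi/\int_{\partial S}p$ and using Jensen's inequality then gives $Q(S,p,v)\ge c$.

Choose coordinates with $\xi=0$ and $S\subset\{x_d\ge0\}$, and write $K=K_0$. Put $x=\rho\omega$ with $\rho=|x|$. Let $s_d$ be the area of the unit sphere, and let $\sigma$ be the uniform probability measure on the hemisphere $\{\omega_d>0\}$. By log-convexity of the gamma function,
\begin{equation}\label{mu}
\mu_d=\int\omega_d\,d\sigma=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}
\quad\text{satisfies}\quad\frac2{\pi d}\le\mu_d^2\le\frac2{\pi(d-1)}.
\end{equation}
Define a function $g$ and a measure $\nu$ on $S$ by
\[K=\frac2{s_d}\rho^{1-d}g,\qquad d\nu=\frac2{s_d}\rho^{3-d}dx=\rho^2\,d\rho\,d\sigma,\]
so that $K\,dx=g\,d\rho\,d\sigma$. The function $g$ is smooth on $S\setminus\{0\}$, positive in the interior, and zero on $\partial S\setminus\{0\}$. We extend it by zero outside $S$. The standard estimate $|\nabla K|=O(\rho^{-d})$ shows that $\rho|\nabla g|$ is bounded. Since Green functions increase with the domain, $K$ is at most the Poisson kernel of the half-space. This means that
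\begin{equation}\label{gbound}
0\le g(\rho\omega)\le\omega_d\le1.
\end{equation}

Fix $\eps\in(0,1/2]$, and put $q=1+2\eps$ and $J=\int g^q\,d\nu$. We need two identities. Integration by parts along each ray gives the first:
\begin{equation}\label{id1}
\int g^{q-1}\langle x,\nabla g\rangle\,d\nu=-\frac3qJ.
\end{equation}
For the second, note that $\Delta K=0$ is equivalent to
\[\dv(\rho^{5-d}\nabla g)=\rho^{3-d}\big[(d+3)\langle x,\nabla g\rangle-(d-1)g\big].\]
Multiply by $(g+b)^{2\eps}-b^{2\eps}$, where $b>0$, and integrate by parts over $S\cap\{\rho>\delta\}$. The contribution of $\partial S$ vanishes, and that of $\{\rho=\delta\}$ is $O(\delta^3)$. Let $\delta\downarrow0$ and then $b\downarrow0$, using monotone convergence on the left and dominated convergence on the right. With \eqref{id1}, we obtain
\begin{equation}\label{id2}
2\eps\int\rho^2g^{q-2}|\nabla g|^2\,d\nu=\left(d-1+\frac{3(d+3)}q\right)J.
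\end{equation}

We now test the equation $\Delta v=1$ against $\phi=\rho^2g^\eps K$. We have
\[\frac{|\nabla\phi|^2}{K}\,dx=g^{q-2}\,\big|(3-d)g\,\omega+(1+\eps)\rho\nabla g\big|^2\,d\nu.\]
Expanding the square and using \eqref{id1} and \eqref{id2} gives $\int_S|\nabla\phi|^2/K=C(d,\eps)J$, where
\begin{equation}\label{Cde}
C(d,\eps)=(d-3)^2+\frac{6(d-3)(1+\eps)}{1+2\eps}+\frac{(1+\eps)^2}{2\eps}\left(d-1+\frac{3(d+3)}{1+2\eps}\right).
\end{equation}
In particular, $C(d,\eps)>0$. The function $\phi$ is $C^1$ on $S\setminus\{0\}$, vanishes on $\partial S\setminus\{0\}$, and is $O(\rho^{3-d})$. Therefore
\[\int g^{1+\eps}\,d\nu=\int_S\phi=-\int_S\langle\nabla v,\nabla\phi\rangle.\]
By \eqref{gbound}, $J\le\int g^{1+\eps}\,d\nu$. The Cauchy--Schwarz inequality thus yields
\begin{equation}\label{cs}
\int_S|\nabla v|^2K\ge\frac1{C(d,\eps)}\int g^{1+\eps}\,d\nu.
\end{equation}

It remains to compare the last integral with $\int_SK$. Every integrable $f:(0,\infty)\to[0,1]$ satisfies
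\begin{equation}\label{oned}
\int_0^\infty\rho^2f^{1+\eps}\,d\rho\ge\kappa_\eps\left(\int_0^\infty f\,d\rho\right)^3,\qquad\kappa_\eps=\frac{(1+\eps)(2-\eps)^2}{12}.
\end{equation}
To see this, let $f_*=\min(1,\rho^{-2/\eps})$. Then $\int f_*=\frac2{2-\eps}$ and $\int\rho^2f_*^{1+\eps}=\frac{2(1+\eps)}{3(2-\eps)}$, so $f_*$ gives equality. By scaling, we may assume that $\int f=\int f_*$. Convexity and the fact that $f\le f_*$ on $(0,1]$ give
\[\rho^2(f^{1+\eps}-f_*^{1+\eps})\ge(1+\eps)\min(\rho^2,1)(f-f_*)\ge(1+\eps)(f-f_*),\]
and \eqref{oned} follows by integration.

Put $G(\omega)=\int_0^\infty g(\rho\omega)\,d\rho$, so that $\int G\,d\sigma=\int_SK$. By \eqref{gbound}, we may apply \eqref{oned} to $f=g/\omega_d$ on each ray. The inequalities of H\"older and Jensen then give
\[\int g^{1+\eps}\,d\nu\ge\kappa_\eps\int\omega_d^{\eps-2}G^3\,d\sigma
\ge\kappa_\eps\frac{\left(\int G\,d\sigma\right)^3}{\big(\int\omega_d^{1-\eps/2}\,d\sigma\big)^2}
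\ge\frac{\kappa_\eps}{\mu_d^{2-\eps}}\left(\int_SK\right)^3.\]
Together with \eqref{cs}, this proves \eqref{kernel} with $c=\kappa_\eps/(\mu_d^{2-\eps}C(d,\eps))$.

For large $d$, take $\eps=(d\log d)^{-1/2}$. Then $C(d,\eps)=d^2(1+O(1/(\eps d)))$, $\kappa_\eps=\frac13+O(\eps^2)$, and $\mu_d^\eps=1+O(\eps\log d)$. In view of \eqref{relax} and \eqref{mu}, we have established our first result.

\begin{theorem}\label{lower}
For $d\ge2$ and $0<\eps\le1/2$,
\[m_d\ge\frac{(1+\eps)(2-\eps)^2}{12\,\mu_d^{2-\eps}\,C(d,\eps)}>0,\]
where $C(d,\eps)$ is given by \eqref{Cde}. In particular, $m_d\ge\frac\pi{6d}\big(1-O(\sqrt{(\log d)/d})\big)$ as $d\to\infty$. If A1 holds, $S$ is convex, and $r$ is smooth and nonnegative, then $\eta(r)^2\ge m_d\,\bar r^{\,2}$.
\end{theorem}

\section{Variance Reduction by Oblique Reflection}

We next show that $V_{d+1}\le m_d$ for $d\ge2$. The construction uses a long cylinder. Its axial coordinate stores the error made by using an arbitrary solution of $\Delta v=1$ in place of the solution of \eqref{poisson}, and a weak feedback keeps this stored error stable.

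Fix an admissible triple $(D,p,v)$ in $\R^d$, normalized by $\int_Dp=1$. We may assume that $D$ is not a ball, since restricting $p$ and $v$ to a slightly smaller ellipsoid changes $Q=Q(D,p,v)$ arbitrarily little. Put $\alpha=\frac12\int_{\partial D}p$ and $\bar v=2\alpha v$, so that
\[\tfrac12\Delta\bar v=\alpha,\qquad Q=\int_D|\nabla\bar v|^2p.\]
Let $\gamma_0$ be a field on $\partial D$ with stationary density $p$, and let $u_0$ solve \eqref{poisson} for $\gamma_0$ and $r=1$. The tangential field $T=\nabla_\partial u_0$ is not identically zero. Otherwise $u_0$ would have constant nonzero Laplacian, constant boundary values and constant normal derivative, and $D$ would be a ball by the theorem of \citet{Serrin}.

\vspace{0.4cm}
\noindent
\textit{The Cylinder}: Fix $\delta>0$. Let $p_\pm$, $\alpha_\pm$ and $u_\pm$ be the stationary densities, means and solutions of \eqref{poisson} for the fields $\gamma_0\pm\delta T$ on $\partial D$, with $r=1$. Applying \eqref{bar} for these fields to $u_0$ gives
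\[2\alpha_\pm=2\alpha\pm\delta\int_{\partial D}|T|^2p_\pm,\]
so $0<\alpha_-<\alpha<\alpha_+$.

Let $\chi:\R\to[-1,1]$ be smooth, with $\chi(z)=\operatorname{sign}z$ for $|z|\ge1$, and put $\gamma^z=\gamma_0+\delta\chi(z)T$. On $D\times\R$ and its boundary, define
\[U(x,z)=\bar v(x)+\delta z,\qquad
\Gamma(x,z)=\Big(\gamma^z(x),\,-\delta^{-1}\big(1+\partial_{\gamma^z}\bar v(x)\big)\Big).\]
The field $\Gamma$ has unit normal component, and
\begin{equation}\label{exact}
\tfrac12\Delta U=\alpha,\qquad\partial_\Gamma U=-1.
\end{equation}
Choose $a_\pm$ with $\alpha/\alpha_+<a_+<1<a_-<\alpha/\alpha_-$, and set $W_\pm=\pm(U-a_\pm u_\pm)$. Then $W_\pm\mp\delta z$ is a smooth function of $x$ alone. Furthermore,
\[\tfrac12\Delta W_\pm=\pm(\alpha-a_\pm\alpha_\pm)<0,\qquad
\partial_\Gamma W_\pm=\pm(a_\pm-1)<0\quad\text{when }\pm z\ge1.\]

\vspace{0.2cm}
\noindent
\textit{Closing the Ends}: Let $j$ be the gauge function of $D$ about an interior point. Let $\beta\ge0$ be a smooth convex function that vanishes exactly on $(-\infty,1/2]$. For $N\ge3$, put
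\[S_N=\{(x,z):\ \beta(j(x))+\beta(|z|-N-1)\le\beta(1)\}.\]
This is a smooth convex body in $D\times\R$, and it agrees with the cylinder for $|z|\le N+3/2$. Let $e$ be the unit vector in the $z$-direction. On $\partial S_N\cap\{\pm z\ge N\}$ we have $\pm\langle n,e\rangle\le0$, and we define
\[\Gamma^\pm=\frac{n\mp Me}{1\mp M\langle n,e\rangle},\qquad\text{where }M\delta>\max_\pm\sup|\nabla W_\pm|.\]
These fields have unit normal component, and $\partial_{\Gamma^\pm}W_\pm\le(\sup|\nabla W_\pm|-M\delta)/(1+M)<0$.

Let $\Gamma_N$ equal $\Gamma$ for $|z|\le N$, equal $\Gamma^\pm$ for $\pm z\ge N+1$, and be a smooth convex combination of the two in between. In what follows, $c$ and $C$ denote positive constants that may depend on $(D,p,v)$ and $\delta$, but not on $N$. The convex model $(S_N,\Gamma_N)$ satisfies $|\Gamma_N|\le C$ and
\begin{equation}\label{lyap}
\Delta W_\pm\le-c\ \text{ in }S_N,\qquad\partial_{\Gamma_N}W_\pm\le-c\ \text{ on }\partial S_N\cap\{\pm z\ge1\}.
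\end{equation}
Let $p_N$, $\alpha_N$, $u_N$ and $\eta_N$ be the corresponding quantities, with $r=1$, and put $E_N=\partial S_N\cap\{|z|\ge N\}$.

The ends carry little stationary mass. To see this, choose $b>0$ with $\Delta W_\pm+b|\nabla W_\pm|^2\le0$, and choose $w_0$ so that $W_\pm\ge w_0$ implies $\pm z\ge1$. Let $\Theta$ be smooth and nondecreasing, with $\Theta(y)=0$ for $y\le w_0$ and $\Theta(y)=\exp(by)$ for $y\ge w_0+1$. Then $\Delta\Theta(W_\pm)\le C$ in $S_N$, and $\partial_{\Gamma_N}\Theta(W_\pm)\le-c\,\Theta'(W_\pm)$ on $\partial S_N$. By \eqref{bar}, $\int_{\partial S_N}\Theta'(W_\pm)p_N\le C$. Hence
\begin{equation}\label{ends}
\int_{E_N}p_N\le C\exp(-cN).
\end{equation}

\vspace{0.2cm}
\noindent
\textit{The Error in the Poisson Equation}: Put $\zeta=u_N-U$, with the additive constant chosen so that $\min\zeta=0$. By \eqref{exact}, $\partial_{\Gamma_N}\zeta$ is bounded by $C$ and vanishes off $E_N$, while $\Delta\zeta=2(\alpha_N-\alpha)$. Thus \eqref{bar} and \eqref{ends} give
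\begin{equation}\label{means}
|\Delta\zeta|=2|\alpha_N-\alpha|\le C\exp(-cN).
\end{equation}

We claim that $\max\zeta\le CN$. By \eqref{lyap}, for large $C$ both $\zeta-CW_+$ and $-\zeta-CW_+$ are strictly subharmonic and have strictly positive $\Gamma_N$-derivative on $\partial S_N\cap\{z\ge1\}$. Their maxima over $S_N\cap\{z\ge1\}$ are therefore attained on $\{z=1\}$. The same argument applies on $\{z\le-1\}$ with $W_-$. Since $|W_\pm|\le CN$, we get
\begin{equation}\label{osc}
\max_{S_N}\zeta=\osc_{S_N}\zeta\le\osc_{D\times[-1,1]}\zeta+CN.
\end{equation}
Suppose that $N^{-1}\max\zeta\to\infty$ along a subsequence. By local Schauder estimates, a further subsequence of $\zeta/\max\zeta$ converges in $C^2(D\times[-2,2])$. The limit is harmonic, takes values in $[0,1]$, and has zero $\Gamma$-derivative on the lateral boundary. By \eqref{osc}, it takes both values $0$ and $1$ on $D\times[-1,1]$. This contradicts the strong maximum principle and Hopf's lemma, so the claim holds.

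Now \eqref{energy}, \eqref{ends} and \eqref{means} show that $\int_{S_N}|\nabla\zeta|^2p_N\le CN\exp(-cN)$. As $\nabla U$ is bounded,
\[\eta_N^2=\int_{S_N}|\nabla U|^2p_N+o(1)=\delta^2+\int_{S_N}|\nabla\bar v|^2p_N+o(1)\]
as $N\to\infty$. To estimate the last integral, use (ii) to solve $\Delta\Psi=|\nabla\bar v|^2-Q$ in $D$ with $\partial_{\gamma_0}\Psi=0$. The function $\Psi$ does not depend on $\delta$. Regarded as a function on $S_N$, it satisfies $\partial_{\Gamma_N}\Psi=\delta\chi(z)\partial_T\Psi$ off $E_N$. Applying \eqref{bar} to $\Psi$, and using \eqref{ends} and $\int_{\partial S_N}p_N=2\alpha_N\to2\alpha$, we find that
\[\limsup_{N\to\infty}\eta_N^2\le Q+\delta^2+2\alpha\delta\sup_{\partial D}|\partial_T\Psi|.\]
Letting $\delta\downarrow0$ gives $V_{d+1}\le Q$. Hence $V_{d+1}\le m_d$.

\vspace{0.4cm}
\noindent
\textit{The Cross-section}: It remains to find a good triple $(D,p,v)$. For a smooth domain $D$ and a smooth $f$, the map $\xi\mapsto\int_DfK_\xi$ is continuous, being the normal derivative of the Green potential of $f$. Let $p_k$ be the harmonic extensions of smooth positive probability densities on $\partial D$ that concentrate at $\xi$. Then
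\begin{equation}\label{conc}
\int_{\partial D}p_k=1,\qquad\int_Dfp_k\to\int_DfK_\xi\quad\text{for every smooth }f.
\end{equation}
So $m_d\le\int_D|\nabla v|^2K_\xi/(\int_DK_\xi)^3$ whenever $D$ is convex and $\Delta v=1$.

The half-ball $H=\{|x|\le1,\ x_d\ge0\}$ has Poisson kernel $K^H=\frac2{s_d}x_d(\rho^{-d}-1)$ at the origin. Rounding its edge gives smooth convex bodies $D_k\subset H$ that converge to $H$ and agree with it on $\{|x|\le1/2\}$. The Poisson kernel of $D_k$ at the origin is $K^H$ minus the bounded harmonic function that equals $K^H$ on $\partial D_k\setminus\{0\}$. This correction tends to zero uniformly, by the maximum principle. Also,
\[\int_HK^H=\frac{\mu_d\,d}{d+1},\qquad\int_H|x|^2K^H=\frac{\mu_d\,d}{3(d+3)}.\]
Taking $v=|x|^2/(2d)$ and using \eqref{mu}, we obtain
\[m_d\le\frac{(d+1)^3}{3\mu_d^2\,d^4(d+3)}\le\frac\pi{6d}\left(1+\frac3{d^2}\right).\]
For $d=2$, the middle expression is $9\pi^2/320<1/3$. For $d\ge3$, the last expression is below $1/3$. Combining these bounds with Theorem \ref{lower} yields the following.

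\begin{theorem}\label{sharp}
For every $d\ge3$, we have $0<m_d\le V_d\le m_{d-1}<1/3$. As $d\to\infty$,
\[V_d=\frac\pi{6d}\left(1+O\Big(\sqrt{\tfrac{\log d}d}\Big)\right).\]
\end{theorem}

\section{Large Deviations for the Boundary Local Time}

By Theorem 3.1 of \citet{GW}, the eigenvalue $\psi(\theta)$ in (iii) is the limit of $t^{-1}\log E_xe^{\theta L(t)}$. It is therefore convex and nondecreasing in $\theta$. The function $I_*$ in \eqref{Istar} is the Legendre transform of
\[\psi_*(\theta)=\begin{cases}\alpha\theta,&\theta\le2\alpha,\\ \theta^2/2,&\theta\ge2\alpha.\end{cases}\]

We first check that $\psi\ge\psi_*$ in every convex model. It\^o's formula and \eqref{poisson} give $E_xL(t)=\alpha t+O(1)$, so $\psi(\theta)\ge\alpha\theta$ by Jensen's inequality. Now let $\theta>0$, so that $\psi(\theta)>0$. Let $\xi$ minimize $h_\theta$ over $\partial S$, and put
\[f(x)=h_\theta(\xi)\exp\big(-\sqrt{2\psi(\theta)}\,\langle x-\xi,n(\xi)\rangle\big).\]
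Then $\frac12\Delta f=\psi(\theta)f$, and $f\le h_\theta$ on $\partial S$ by convexity. The maximum principle gives $f\le h_\theta$ on $S$, with equality at $\xi$. Hence
\[-\theta h_\theta(\xi)=\partial_\gamma h_\theta(\xi)\ge\partial_\gamma f(\xi)=-\sqrt{2\psi(\theta)}\,h_\theta(\xi),\]
and so $\psi(\theta)\ge\theta^2/2$. (For normal reflection, this last inequality is known; see \citet{GS}.)

The main work is to show that $\psi_*$ can be approached, and we begin with $\alpha=1$. Write $\mathcal Bh=\partial_\gamma h+\theta h$. If $h\in C^2(S)$ is positive, with
\begin{equation}\label{super}
\tfrac12\Delta h\le\lambda h\text{ in }S,\qquad\mathcal Bh\le0\text{ on }\partial S,
\end{equation}
then $e^{\theta L(t)-\lambda t}h(X(t))$ is a supermartingale by It\^o's formula. Consequently $\psi(\theta)\le\lambda$.

For $(x,z)\in\R^d\times\R$, put $s=|x|^2/d$ and $R=d^{1/4}$, and let $S$ be the ellipsoid $\{s+z^2\le R^2\}$. On $S$,
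\[\tfrac12\Delta s=1,\qquad|\nabla s|^2=4s/d\le4/R^2.\]
Informally, $s$ is a nearly noiseless clock, and we choose the reflection so that each unit of local time sets it back by about one unit. The inward normal is $n=-(x/d,z)/\ell$, where $\ell=(z^2+s/d)^{1/2}$, and the vector $(-zx,s)$ is tangent to $\partial S$. For $\delta\in(0,1]$, define
\[\gamma=n+\frac{z\,(-zx,\,s)}{2(s+1)(z^2+\delta^2)}.\]
Then
\begin{equation}\label{push}
\partial_\gamma s=-\frac{2s}{d\ell}-\frac s{s+1}\,\frac{z^2}{z^2+\delta^2},\qquad
\partial_\gamma z=-\frac z\ell+\frac s{2(s+1)}\,\frac z{z^2+\delta^2}.
\end{equation}
Let $\psi_{d,\delta}$ be the function $\psi$ of this model. We claim that
\begin{equation}\label{claim}
\limsup_{d\to\infty}\,\limsup_{\delta\downarrow0}\,\psi_{d,\delta}(\theta)\le\psi_*(\theta),\qquad\theta\in\R.
\end{equation}

Suppose first that $\theta\le0$. Since $2s/(d\ell)\le2/R$, we have $-1-2/R\le\partial_\gamma s\le0$. With $\kappa=\theta/(1+2/R)$, the function $h=e^{\kappa s}$ therefore satisfies \eqref{super} with $\lambda=\kappa+2\kappa^2/R^2$. This tends to $\theta$, which proves \eqref{claim} in this case.

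Suppose next that $\theta>0$, and fix $\kappa>\theta'>\theta$. Let $h=h_1+h_2$, where $h_1=\cosh\kappa z$ and $h_2=e^{\kappa s}$. Then
\[\tfrac12\Delta h\le\lambda_dh,\qquad\lambda_d=\max\big(\kappa^2/2,\ \kappa+2\kappa^2/R^2\big).\]
By \eqref{push},
\[\frac{\partial_\gamma h_1}{h_1}\le\kappa\tanh(\kappa|z|)\left(\frac1{2|z|}-\frac{|z|}{\sqrt{z^2+1}}\right),\qquad
\frac{\partial_\gamma h_2}{h_2}\le-\kappa\,\frac s{s+1}\,\frac{z^2}{z^2+\delta^2}.\]
The first ratio is always at most $\kappa^2/2$, and the second is at most $0$. Moreover, there is an $a\ge1$, depending only on $\kappa$ and $\theta'$, such that the first ratio is at most $-\theta'$ when $|z|\ge a$, and the second is at most $-\theta'$ when $s\ge a$ and $|z|\ge a\delta$. For $R^2\ge a+a^2$, at boundary points with $|z|\ge a\delta$, it follows that
\[\mathcal Bh\le\begin{cases}
-(\theta'-\theta)h,&s\ge a,\ |z|\ge a,\\
\theta e^{\kappa a}-(\theta'-\theta)\cosh(\kappa\sqrt{R^2-a}),&s<a,\\
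(\theta+\kappa^2/2)\cosh\kappa a-(\theta'-\theta)e^{\kappa(R^2-a^2)},&|z|<a.
\end{cases}\]
For all large $d$, each of these bounds is at most $-(\theta'-\theta)$. Fix such a $d$, and now let $c$ and $C$ denote positive constants that do not depend on $\delta$. We have shown that
\begin{equation}\label{Bh}
\mathcal Bh\le-c\ \text{ when }|z|\ge a\delta,\qquad\mathcal Bh\le C\ \text{ when }|z|<a\delta.
\end{equation}

Near the rim $\{z=0\}$ of $\partial S$, the function $h$ needs a correction. Put
\[\tau=\frac R2(R^2-s),\qquad\varrho=\sqrt{(\tau+\delta)^2+z^2},\qquad Z=\varrho^{1/2}.\]
On $S$, we have $0\le\tau\le\varrho$, $|\nabla\tau|^2=1-2\tau/R^3$, and $\Delta\tau=-R$. Thus $Z$ is smooth, $0\le Z\le C$, and
\[\Delta Z=Z_{\tau\tau}+Z_{zz}-\frac{2\tau}{R^3}Z_{\tau\tau}-RZ_\tau\ge\tfrac14\varrho^{-3/2}-C\varrho^{-1/2}.\]
In particular, $\Delta Z$ is bounded below uniformly in $\delta$. On $\partial S$, we have $\tau=Rz^2/2$ and
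\[\partial_\gamma Z=\tfrac12\varrho^{-3/2}\big[(\tau+\delta)\,\partial_\gamma\tau+z\,\partial_\gamma z\big].\]
By \eqref{push}, $\partial_\gamma\tau\ge Rs/(d\ell)$, and the right side equals $1$ at $z=0$. Using \eqref{push} once more, we find $z_0>0$, depending only on $d$, such that $\partial_\gamma\tau\ge1/2$ and $z\,\partial_\gamma z\ge0$ whenever $|z|\le z_0$ and $\delta\le z_0$. There, $\partial_\gamma Z\ge\frac14\delta\varrho^{-3/2}$. For $|z|\ge z_0$, we have $|\partial_\gamma Z|\le C$. Hence, for small $\delta$,
\[\partial_\gamma Z\ge-C\ \text{ on }\partial S,\qquad\partial_\gamma Z\ge c\,\delta^{-1/2}\ \text{ when }|z|<a\delta.\]
Comparing with \eqref{Bh}, we see that for small $\delta$ the function $h-\delta^{1/4}Z$ is at least $1$ and satisfies \eqref{super} with $\lambda=\lambda_d+C\delta^{1/4}$. Letting $\delta\downarrow0$, then $d\to\infty$, and then $\kappa\downarrow\theta$ bounds the left side of \eqref{claim} by $\max(\theta^2/2,\theta)=\psi_*(\theta)$.

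By a diagonal argument, there are $\delta_d>0$ such that $\psi_d=\psi_{d,\delta_d}$ satisfies $\limsup_d\psi_d(\theta)\le\psi_*(\theta)$ at every rational $\theta$. The means $\alpha_d$ of these models obey $-\psi_d(-1)\le\alpha_d\le\psi_d(1)$, so $\alpha_d\to1$. The lower bound already proved then gives $\psi_d\to\psi_*$ on the rationals, and the convergence is locally uniform by convexity.

Finally, dilating a model by a factor $b$ divides its mean by $b$ and replaces $\psi(\theta)$ by $b^{-2}\psi(b\theta)$. Taking $b=\alpha_d/\alpha$ produces any prescribed mean $\alpha$ exactly, and the resulting functions converge to the corresponding $\psi_*$. Their Legendre transforms satisfy $I_d\le I_*$, and also $\liminf_dI_d(y)\ge\theta y-\psi_*(\theta)$ for each $\theta$. This completes the proof of the next theorem.

\begin{theorem}\label{ld}
Assume A1 and that $S$ is convex, and let $\alpha$ be the long-run mean of $L$. Then $\psi\ge\psi_*$ and $I\le I_*$. Conversely, for each $\alpha>0$ there is a sequence of models on ellipsoids of increasing dimension, each with mean $\alpha$, along which $\psi(\theta)\to\psi_*(\theta)$ and $I(y)\to I_*(y)$ for all real $\theta$ and $y$.
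\end{theorem}

\section{CLT's for Planar Reflecting Brownian Motions}

The construction of Section 4 is not available in the plane, because the cross-section would be an interval. We use instead the freedom to add a rotation along the boundary without changing the stationary density. This is the second of the two parameters by which \citet{BCMR} describe planar models.

Let $d=2$ and assume A1, but not convexity. Fix a model $(S,\gamma)$ with stationary density $p$ and mean $\alpha$, and let $\mathbf t$ be a unit tangent field on $\partial S$. By \eqref{adjoint}, the fields $\gamma_N=\gamma+N\mathbf t/p$ all have stationary density $p$, and hence mean $\alpha$. Let $u_N$ solve \eqref{poisson} for $\gamma_N$ and $r=1$.

Applying \eqref{bar} to the torsion function $w$ gives $\int_{\partial S}p\,\partial_nw=1$. So $p(2\alpha\,\partial_nw-1)$ integrates to zero over $\partial S$, and it equals $\partial_{\mathbf t}F$ for a smooth function $F$ on $\partial S$. Extend $F$ harmonically, and put
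\[\zeta=u_N+2\alpha w-F/N,\]
with the additive constant chosen so that $\int_S\zeta=0$. Then $\Delta\zeta=0$ and $\partial_{\gamma_N}\zeta=-\partial_\gamma F/N$. By \eqref{energy} and the trace and Poincar\'e inequalities, $\|\nabla\zeta\|_{L^2(S)}=O(1/N)$. The variance constants therefore converge to
\[4\alpha^2\int_S|\nabla w|^2p=4\alpha^2\int_Swp=\frac{\left(\int_{\partial S}p\right)^2\int_Swp}{\left(\int_Sp\right)^3},\]
where the first equality is \eqref{energy} for $w$. Every smooth positive harmonic density is stationary for some $\gamma$, so \eqref{conc} gives the following bound.

\begin{theorem}\label{plane}
Let $S\subset\R^2$ be as in A1, with torsion function $w$. For every $\xi\in\partial S$,
\[\inf_\gamma\eta^2\le\frac{\int_SwK_\xi}{\left(\int_SK_\xi\right)^3},\]
where the infimum is over all fields satisfying A1.
\end{theorem}

\begin{example}\textit{The Half-disc:}
In polar coordinates $(\rho,\varphi)$, the unit half-disc $H$ has $K^H=\pi^{-1}(\rho^{-1}-\rho)\sin\varphi$, so $\int_HK^H=4/(3\pi)$. The coefficient $w_1(\rho)=\frac2\pi\int_0^\pi w\sin\varphi\,d\varphi$ of its torsion function is bounded, vanishes at $\rho=1$, and solves
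\[w_1''+\rho^{-1}w_1'-\rho^{-2}w_1=-4/\pi.\]
Hence $w_1=\frac4{3\pi}(\rho-\rho^2)$, and
\[\int_HwK^H=\frac12\int_0^1w_1(\rho)(1-\rho^2)\,d\rho=\frac7{90\pi}.\]
Apply Theorem \ref{plane} to the rounded half-discs $D_k$ of Section 4. Their torsion functions and Poisson kernels are dominated by those of $H$, and the integrals of the kernels converge. We conclude that
\[V_2\le\frac7{90\pi}\left(\frac{3\pi}4\right)^3=\frac{21\pi^2}{640}<\frac13.\]
With Theorems \ref{lower} and \ref{sharp}, this completes the proof of \eqref{main}.
\end{example}

\begin{example}\textit{Non-convex Domains:}
For $0<a<1/2$, let $S$ be the image of the closed unit disc $\mathbb D$ under the conformal map $f(z)=z+az^2$, and let $\xi=f(-1)$. If $P$ is the Poisson kernel of $\mathbb D$ at $-1$, then $K_\xi\circ f=P/(1-2a)$. Thus
\[\int_SK_\xi=\frac1{1-2a}\int_{\mathbb D}P\,|1+2az|^2\to\infty\]
as $a\uparrow1/2$. These domains lie in a fixed disc, so $w$ is bounded uniformly in $a$. Theorem \ref{plane} then shows that $\inf_\gamma\eta^2\le\max w/(\int_SK_\xi)^2\to0$. Convexity therefore cannot be dropped from Theorem \ref{lower}, even among smooth simply connected planar domains.
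\end{example}

\end{document}
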